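# Tick Time Sampling and the Limits of Integrated Volatility Estimation from Discrete Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tick time sampling deletes all zero returns from a record of transaction prices. We study what remains estimable when time stamps are not used. A continuous, driftless efficient price is traded at Poisson times with intensity of order $n$, and each trade is rounded at random, without bias, to an adjacent multiple of a tick $\delta$. With independent rounding, the full sample gives the integrated volatility at rate $n^{1/4}$. We prove that the tick time sample, although its size is of order $n$, admits no consistent estimator even of a constant volatility. We then determine the error that remains. Suppose the volatility ranges over $[\underline\sigma,\bar\sigma]$, the trading intensity is known only to lie in an interval, and the rounding variables are polynomially mixing. As $n\to\infty$ and then $\delta\to0$, the minimax mean squared error is asymptotic to $\frac23\bar\sigma^2\delta^2$, and a simple counting estimator attains it. Finally, the rate $n^{1/4}$ returns in tick time if the rounding variables are independent and bounded and at least three prices are always possible.

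## 1 Introduction

In high-frequency data on liquid stocks, many trades take place at the same price as the preceding trade. These zero returns are often deleted before volatility is estimated. The resulting *tick time* sample is then treated like any other sequence of noisy observations
$$Y_i=X_{t_i}+U_i \tag{1}$$
of an efficient price $X$.

Li, Laeven and Vellekoop (2020, arXiv version; henceforth LLV) develop a pre-averaging estimator of the integrated volatility for serially dependent noise. It converges at rate $n^{1/4}$, which is optimal for Gaussian noise (Gloter and Jacod, 2001). They apply it in transaction time, calendar time and tick time. In their Citigroup data, tick time sampling removes 70% of the returns and leaves noise with alternating autocorrelations, a pattern they associate with price discreteness. Since a fixed fraction of the data survives, one might expect the deletion to cost only a constant factor.

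In this paper we show that it can cost consistency. We use the random rounding model of Jacod et al. (2009), in which the noise is bounded and conditionally centered. We take $X$ to be continuous and driftless and the trade times to be Poisson. Estimators may use the whole sequence of price changes, but not their time stamps. We obtain three results.

First, for a fixed tick size and independent rounding, the laws of the tick time sample under any two constant volatilities are mutually contiguous (Theorem 3.1). This holds although the noise distribution and the trading intensity are known.

The reason is as follows. While $X$ stays between two grid points, the tick time sample alternates between them, wherever $X$ lies in that interval. The position of $X$ was recorded in the repetitions. Only the number of alternations survives, and it measures a weighted area under the excursion of $X$ from the grid. Near a grid point the weight is the distance to that point. Stretching space by a factor $c$ and compressing time by the same factor preserves such areas, but multiplies $\sigma^2$ by $c^3$. Thus the many small excursions revealed by faster trading carry only a bounded amount of information.

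Second, we compute the error floor. For bounded stochastic volatility, unknown trading intensity and polynomially mixing rounding variables, the minimax mean squared error is asymptotic to $\frac23\bar\sigma^2\delta^2$ as $n\to\infty$ and then $\delta\to0$ (Theorem 4.1). It is attained by counting the moves of $X$ from one grid point to the next.

Third, additional noise can remove the obstruction. If the rounding variables are independent and bounded, and three or more prices are always possible, an explicit estimator attains the rate $n^{1/4}$ in tick time without knowledge of the noise distribution (Theorem 5.1).

In the earlier literature, Griffin and Oomen (2008) find tick time preferable to transaction time for realized variance. Aït-Sahalia, Mykland and Zhang (2011), Jacod, Li and Zheng (2019), Da and Xiu (2021) and Li and Linton (working paper) obtain the rate $n^{1/4}$ for broad classes of dependent noise. Like LLV, they place their assumptions on the sample actually used, so our results do not contradict theirs. We model the trades and derive the tick time sample from them.

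Closest to our results is the work on rounding *without* randomization (Jacod, 1996; Delattre and Jacod, 1997; Li and Mykland, 2007; Rosenbaum, 2009). There the full sample is already deficient: statistics converge to local times for a fixed tick, and errors of order $\delta$ arise for a small tick. In our model the full sample has no such defect, and the loss is due to the sampling scheme. Large (2011) and Robert and Rosenbaum (2012) estimate volatility from price changes in other models with a shrinking tick. The factor $2/3$ is familiar from passage-time estimators (Andersen, Dobrev and Schaumburg, 2008; Fukasawa, 2011), and Fukasawa proves that passage times are optimal among sampling schemes for realized variance. To our knowledge, no lower bound covering all estimators based on a tick time sample has been given for noise of the present kind.

Section 2 sets out the model, Sections 3–5 present the three results, Section 6 discusses their empirical meaning, and Section 7 concludes. The proofs are in the Appendix.

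## 2 Framework and Assumptions

On a filtered probability space, the efficient price is
$$X_t=\int_0^t\sigma_s\,dW_s,\qquad 0\le t\le1, \tag{2}$$
where $\sigma$ is adapted and càdlàg, with $0<\underline\sigma\le\sigma_t\le\bar\sigma$. The target is $\mathrm{IV}=\int_0^1\sigma_t^2\,dt$.

Trades occur at $0=t_0<t_1<\dots<t_m=1$. The interior times form a Poisson process of intensity $\lambda n$. The transaction prices are
$$Y_i=\delta\lfloor X_{t_i}/\delta+V_i\rfloor. \tag{3}$$
The sequence $V$, the trade times and the filtration carrying $(W,\sigma)$ are mutually independent.

**Assumption 2.1 (One-tick noise).** The sequence $V$ is stationary, each $V_i$ is uniform on $[0,1)$, and its strong mixing coefficients satisfy $\alpha_j\le C_0j^{-v}$ for some $C_0,v>0$.

Under this assumption, every trade takes place at a grid point adjacent to $X_{t_i}$. The noise in (1) is bounded by $\delta$ and has mean zero given $X$ and the trade times.

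The **tick time sample** $Z^n=(Z_0,Z_1,\dots)$ is obtained from $(Y_0,\dots,Y_m)$ by deleting every entry equal to its predecessor. It contains neither time stamps nor the numbers of deleted entries.

We write $\xi=X/\delta$. Let $G_t$ be the last integer visited by $\xi$ up to time $t$, and put $D_t=\xi_t-G_t\in(-1,1)$. With $\{x\}$ the fractional part of $x$, let
$$w(x)=\{x\}(1-\{x\}).$$
For independent $V_i$, two successive trades near time $t$ differ with probability close to $2w(\xi_t)$. The length of $Z^n$ is therefore of order $n$.

**Remark 2.1 (Transaction time).** Noise that puts prices on a grid depends on $X$, whereas LLV assume independence. In transaction time this does not affect the rate. For independent $V_i$, pre-averaging still converges at rate $n^{1/4}$ (Jacod et al., 2009). Appendix E includes a proof for our setting.

**Remark 2.2 (Order splitting).** Following each trade by any number of trades at the same price makes the noise serially dependent but leaves $Z^n$ unchanged. Our lower bounds therefore apply to such noise as well.

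## 3 Inconsistency in Tick Time

### 3.1 What the tick time sample contains

An *excursion* $e$ is a connected component of $\{t\in[0,1]:\xi_t\notin\mathbb Z\}$. Its *mark* has three components:

- The sign $s_e$ is the sign of $D$ on $e$.
- The type $\beta_e$ is 0 if $\xi$ returns to the integer it left and 1 if it reaches the next integer. For the last, unfinished excursion we use the closing price and put $\beta_e=|Y_m/\delta-G_1|$.
- The area is $a_e=\lambda\int_e w(\xi_t)\,dt$.

The *area record* $\mathcal A$ is the chronologically ordered collection of marks. Its law does not depend on $n$.

From $\mathcal A$ we generate an artificial sample $Z^{n*}$. Draw independent Poisson variables $N_e^*$ with means $na_e$. Start at price 0, and let each excursion in turn contribute $|2N_e^*-\beta_e|$ price changes, equal to $s_e\delta,-s_e\delta,s_e\delta,\dots$. Given $\mathcal A$, this rule involves neither $\sigma$ nor $\lambda$.

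**Proposition 3.1.** *Let the $V_i$ be independent and uniform on $[0,1)$, and fix $\delta$ and $\lambda$. Suppose that $d\xi_t=\varsigma(|D_t|)\,dW_t$ for a positive $\varsigma\in C^2[0,1]$. Then, for every bounded measurable functional $\Xi$ of $X$,*
$$\sup_{|f|\le1}\big|\mathbb E[\Xi f(Z^n)]-\mathbb E[\Xi f(Z^{n*})]\big|\to0\qquad(n\to\infty).$$

*Proof.* See Appendix A.

### 3.2 Contiguity

**Theorem 3.1.** *Let the $V_i$ be independent and uniform on $[0,1)$, and fix $\delta,\lambda>0$. Let $P^n_\sigma$ be the law of $Z^n$ when $X=\sigma W$. For all $\sigma,\sigma'>0$ and all events $B_n$,*
$$P^n_\sigma(B_n)\to0\quad\Longleftrightarrow\quad P^n_{\sigma'}(B_n)\to0.$$
*In particular, no sequence of estimators based on $Z^n$ is consistent at two different values of $\sigma$.*

*Proof.* See Appendix B.

## 4 The Exact Error Floor

### 4.1 A counting estimator

A trade at price $(k+1)\delta$ shows that $\xi$ has passed $k$. We can therefore track $G$ as follows. Put $\widehat G_0=0$, and let $\widehat G_j$ be the point of $[Z_j/\delta-1,\,Z_j/\delta+1]$ closest to $\widehat G_{j-1}$. Define
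$$\widehat{\mathrm{IV}}_n=\delta^2\sum_{j\ge1}|\widehat G_j-\widehat G_{j-1}|. \tag{4}$$
The recursion is the classical play operator, and the sum is a form of truncated variation; see Łochowski and Miłoś (2013).

Fix $0<\underline\sigma<\bar\sigma$, $0<\underline\lambda<\bar\lambda$ and $C_0,v>0$. Let $\Theta$ be the class of models (2)–(3) that satisfy Assumption 2.1 with these constants and have $\lambda\in[\underline\lambda,\bar\lambda]$.

**Proposition 4.1.** *For fixed $\delta$, uniformly over $\Theta$ as $n\to\infty$,*
$$\big(\mathbb E(\widehat{\mathrm{IV}}_n-\mathrm{IV})^2\big)^{1/2}\le\delta\sqrt{\tfrac23\,\mathbb E\,\mathrm{IV}}+2\delta^2+o(1).$$

*Proof.* See Appendix C.

### 4.2 The lower bound

The estimator (4) ignores how long each run of alternations lasts. The next result shows that, in the minimax sense, these lengths give no first-order improvement. Let
$$\mathcal R_n(\delta)=\inf_f\sup_{\Theta}\mathbb E\big(f(Z^n)-\mathrm{IV}\big)^2,$$
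where the infimum is over all functions of the tick time sample.

**Theorem 4.1.** *We have*
$$\lim_{\delta\to0}\liminf_{n\to\infty}\frac{\mathcal R_n(\delta)}{\delta^2}=\lim_{\delta\to0}\limsup_{n\to\infty}\frac{\mathcal R_n(\delta)}{\delta^2}=\frac23\,\bar\sigma^2.$$
*The same holds if the $V_i$ are known to be independent.*

*Proof.* See Appendix D.

**Remark 4.1.** Both parameter intervals may be arbitrarily short, so the bound is local. The least favorable volatilities stay within $O(\delta)$ of a constant and depend on the position of the price relative to the grid. We do not claim that the constant $2/3$ is optimal when the volatility is known to be constant.

## 5 Noise with Three or More Prices

**Assumption 5.1.** The $V_i$ are i.i.d. and bounded, and $\{V_i\}$ is uniform on $[0,1)$. For every $x$, at least three of the probabilities $p_j(x)=\mathbb P(\lfloor x+V_0\rfloor=j)$ are positive.

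For example, take independent one-tick noise and displace each price by one tick, up or down with equal chances, with an arbitrarily small positive probability.

When $\xi$ is near $x$, price changes from $i\delta$ to $j\delta$ occur with frequency proportional to $F_{ij}(x)=p_i(x)p_j(x)\mathbf 1_{\{i\ne j\}}$. With three prices, these frequencies determine $x$. For a nonnegative matrix $F$ with zero diagonal, define
$$q_i(F)=\sum_{b\ne c}F_{ib}F_{ic}+\sum_aF_{ia}\sum_{b\ne a,\;c\ne a}F_{bc},\qquad \Phi(F)=\frac{\sum_i i\,q_i(F)}{\sum_iq_i(F)}.$$
Direct substitution gives $q_i(F(x))=p_i(x)\kappa(x)$, where $\kappa(x)$ is the probability that three independent draws from $p(x)$ are distinct. Hence
$$\Phi(F(x))=\sum_i i\,p_i(x)=x+\mu,\qquad \mu=\mathbb EV_0-\tfrac12. \tag{5}$$

Divide $Z^n$ into complete blocks $b=0,\dots,B-1$ of $k_n=\lceil\sqrt n\rceil$ price changes. Let $T^b_{ij}$ count the changes from $i\delta$ to $j\delta$ in block $b$. Put $\hat x_b=\Phi(T^b)$; if the denominator vanishes, use the first price of the block, in ticks. With $\Delta_b=\hat x_{b+1}-\hat x_b$, we apply the autocovariance correction of Zhou (1996):
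$$\widetilde{\mathrm{IV}}_n=\delta^2\sum_{b=0}^{B-3}\big(\Delta_b^2+2\Delta_b\Delta_{b+1}\big). \tag{6}$$

**Theorem 5.1.** *In the model (2)–(3), with fixed $\delta$ and $\lambda$ and under Assumption 5.1,*
$$\widetilde{\mathrm{IV}}_n-\mathrm{IV}=O_p(n^{-1/4}).$$

*Proof.* See Appendix E.

## 6 Economic Interpretation and Empirical Implication

Assumption 2.1 describes a large-tick asset, which trades at a bid and an ask one tick apart. The share of trades at the ask reveals the position of the efficient price inside the spread. Tick time sampling sets this share to one half. It thereby produces alternating noise even when the rounding variables are independent.

The Citigroup data of LLV indicate the magnitudes involved. With independent rounding, the model predicts a share of zero returns near $1-2\int_0^1w(x)\,dx=2/3$; they report 70%. A one-cent tick on a price of about five dollars corresponds to $\delta\approx0.002$ in relative terms. Their two-step estimates in tick time average about $1.8\times10^{-4}$. The floor $\delta\sqrt{2\,\mathrm{IV}/3}$ is then about $2.2\times10^{-5}$, or 12% of the target.

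The median standard error implied by their tick time confidence intervals is about $2\times10^{-5}$. This comparison rests on a stylized model and an asymptotic formula. It suggests that their reported precision is already near the floor, so that more price changes would add little. Keeping the number of trades at each successive price avoids the loss, because it restores the full sequence of transaction prices.

## 7 Conclusion

In the random rounding model with Poisson trades, the rate $n^{1/4}$ does not extend from transaction time to tick time without time stamps. With one-tick noise, consistency is lost, and counting grid crossings is minimax to first order for small ticks. With independent bounded noise on at least three prices, the rate can be recovered. We leave open the exact risk when $n\to\infty$ and $\delta\to0$ jointly, and the case of dependent noise on three or more prices.

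## References

Aït-Sahalia, Y., Mykland, P. A. and Zhang, L. (2011). Ultra high frequency volatility estimation with dependent microstructure noise. *J. Econometrics* 160.

Andersen, T. G., Dobrev, D. and Schaumburg, E. (2008). Duration-based volatility estimation. Working paper.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Da, R. and Xiu, D. (2021). When moving-average models meet high-frequency data: uniform inference on volatility. *Econometrica* 89.

Delattre, S. and Jacod, J. (1997). A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. *Bernoulli* 3.

Fukasawa, M. (2011). Discretization error of stochastic integrals. *Ann. Appl. Probab.* 21.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

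Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5.

Griffin, J. E. and Oomen, R. C. A. (2008). Sampling returns for realized variance calculations: tick time or transaction time? *Econometric Reviews* 27.

Jacod, J. (1996). La variation quadratique du brownien en présence d'erreurs d'arrondi. *Astérisque* 236.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119.

Jacod, J., Li, Y. and Zheng, X. (2019). Estimating the integrated volatility with tick observations. *J. Econometrics* 208.

Large, J. (2011). Estimating quadratic variation when quoted prices change by a constant increment. *J. Econometrics* 160.

Li, Y. and Mykland, P. A. (2007). Are volatility estimators robust with respect to modeling assumptions? *Bernoulli* 13.

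Li, Z. M., Laeven, R. J. A. and Vellekoop, M. H. (2020). Dependent microstructure noise and integrated volatility estimation from high-frequency data. *J. Econometrics* 215; arXiv:1704.08964.

Li, Z. M. and Linton, O. Robust estimation of integrated and spot volatility. Cambridge Working Papers in Economics.

Liese, F. (1975). Eine informationstheoretische Bedingung für die Äquivalenz unbegrenzt teilbarer Punktprozesse. *Math. Nachr.* 70.

Łochowski, R. M. and Miłoś, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.* 123.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Robert, C. Y. and Rosenbaum, M. (2012). Volatility and covariation estimation when microstructure noise and trading times are endogenous. *Math. Finance* 22.

Rosenbaum, M. (2009). Integrated volatility and round-off error. *Bernoulli* 15.

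Takahashi, Y. (1990). Absolute continuity of Poisson random fields. *Publ. RIMS* 26.

Zacharovas, V. and Hwang, H.-K. (2010). A Charlier–Parseval approach to Poisson approximation and its applications. *Lith. Math. J.* 50.

Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. *J. Bus. Econom. Statist.* 14.

# Appendix

Prices are measured in ticks, and $C$ denotes a constant that may change from line to line. For $\sigma$-finite measures we write $\mathsf H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. For probability measures, $\mathsf H$ dominates the total variation distance, and $\mathsf H^2$ is subadditive over products and at most the $\chi^2$ divergence.

## A Proof of Proposition 3.1

Replacing $n$ by $\lambda n$, we may take $\lambda=1$. We use the same uniform variable for the closing trade at every $n$, so that $\mathcal A$ does not depend on $n$.

Let $\phi(x)=c\int_0^xdy/\varsigma(|y|)$, with $c$ chosen so that $\phi(1)=1$. By Itô's formula, $\tilde\xi=G+\phi(D)$ equals $cW$ plus a bounded drift. It visits the integers at the same times as $\xi$, and by Girsanov's theorem its law is equivalent to that of $cW$. Hence, almost surely, the compact set $\mathcal Z=\{t:\xi_t\in\mathbb Z\}$ is Lebesgue null and does not contain 1. Moreover, the heights $h_e=\sup_e|D|$ satisfy
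$$\sum_eh_e^2<\infty\quad\text{a.s.}, \tag{A.1}$$
because the Itô measure of Brownian excursions higher than $x$ is proportional to $1/x$.

Fix $\eta>0$. Call an excursion *large* if $a_e>\eta$, and *small* otherwise. There are $r\le1/(4\eta)$ large excursions; let $\mathbf a\in\mathbb R^r$ be their areas. Let $R$ be the rest of the record, that is, the ordered marks with these $r$ areas erased.

**Lemma A.1.** *For each value of $r$, the law of $(R,\mathbf a)$ is absolutely continuous with respect to the product of the law of $R$ and Lebesgue measure.*

*Proof.* It suffices to show that $(R,\mathbf a)$ almost surely avoids any measurable set whose $R$-sections are all Lebesgue null. For this we may assume $\tilde\xi=cW$.

Fix disjoint closed intervals $I_1,\dots,I_r$ with rational endpoints. Let $E$ be the event that they lie in distinct excursions and that $0<|D|<1/2$ on each of them. On $E$, define $(R',\mathbf a')$ like $(R,\mathbf a)$, with these excursions in place of the large ones.

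Condition on the closing uniform variable and on the path outside the interiors of the $I_j$. The pieces on the $I_j$ are independent Brownian bridges, and $E$ confines each to a given open interval. On $E$, the value of $R'$ is fixed and $a_j'$ depends only on the $j$-th bridge. Condition further on all coefficients in the sine expansion of this bridge except the first, which is Gaussian. Since $w'>0$ on $(0,1/2)$, the area $a_j'$ is a $C^1$ function of that coefficient with nonvanishing derivative. So $\mathbf a'$ has a conditional density on $E$.

Almost surely, $E$ occurs with $(R',\mathbf a')=(R,\mathbf a)$ for one of the countably many choices of intervals. ∎

Now condition on $X$ and the closing trade. Code a trade in an excursion $e$ as 0 if its price is $G_t$, and as 1 otherwise. With $p_t=|D_t|$, ones and zeros arrive as independent Poisson processes with intensities $np_t$ and $n(1-p_t)$. Put a 0 before the codes of the interior trades in $e$, and put $\beta_e$ after them. Let $N_e$ be the number of transitions from 0 to 1 in this word. The $N_e$ are conditionally independent.

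For $t$ in an excursion with left endpoint $u$, put
$$\pi_t=\int_u^tn\,\mathrm e^{-n(t-s)}p_s\,ds,\qquad \varepsilon_t=p_t-\pi_t.$$

**Lemma A.2.** *Conditionally, $N_e$ is distributed as a sum of countably many independent Bernoulli variables. If $\beta_e=0$, its mean is $\mu_e$ and its variance is $\mu_e-\mu_e'$, where*
$$\mu_e=n\int_ep_t(1-\pi_t)\,dt,\qquad \mu_e'=2n^2\iint_{s<t,\ s,t\in e}p_sp_t(1-\pi_s)^2\mathrm e^{-n(t-s)}\,ds\,dt\le2h_e\mu_e.$$
*Changing $\beta_e$ to 1 changes $N_e$ by at most one.*

*Proof.* Let $N(t)$ count the transitions up to time $t$. Let $F_j(t)$ be the expectation of $z^{N(t)}$ on the event that the latest code is $j$. Then $F_0(u)=1$, $F_1(u)=0$, and
$$\dot F_0=-npF_0+n(1-p)F_1,\qquad \dot F_1=npzF_0-n(1-p)F_1.$$
It follows that $I=\operatorname{Im}(F_1\overline{F_0})$ satisfies $\dot I=np|F_0|^2\operatorname{Im}z-nI$. If $\operatorname{Im}z>0$, then $I>0$ at the end of $e$. The generating function of $N_e$ is
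$$z^{\beta_e}F_0+F_1=F_0\,(z^{\beta_e}+F_1/F_0),$$
so it does not vanish at such $z$. Its coefficients are nonnegative, so all its zeros lie in $(-\infty,0]$.

Gronwall's inequality applied to $(F_0,F_1/\sqrt{|z|})$ shows that this entire function has order at most $1/2$. By Hadamard's factorization theorem, it equals $\prod_j(1-r_j+r_jz)$ with $r_j\in(0,1]$.

The latest code at time $t$ is 1 with probability $\pi_t$. Given that it is 1 at time $s<t$, this probability becomes $\pi_t+(1-\pi_s)\mathrm e^{-n(t-s)}$. For $\beta_e=0$, this gives $\mathbb EN_e=\mu_e$ and $\mathbb EN_e(N_e-1)=\mu_e^2-\mu_e'$. The bound on $\mu_e'$ follows from $p_t\le h_e$, and the last assertion is immediate. ∎

*Proof of Proposition 3.1.* We proceed in three steps.

**(i) Reduction to the counts.** Insert a fictitious trade at price $k$ whenever $\xi$ visits the integer $k$, and then delete repetitions. The result is the sample built by the rule of Section 3.1, with $N_e$ in place of $N_e^*$.

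The insertion changes $Z^n$ only if some interval $[t_i,t_{i+1}]$ contains visits to two integers, or contains a visit to $k$ while neither adjacent trade is at $k$. Given $X$ and the trade times, this has probability at most $o_i^2$ for the $i$-th interval, where $o_i$ is the oscillation of $\xi$ on it. If $J_n$ of the intervals meet $\mathcal Z$, the total probability is at most $(J_n\sum_io_i^4)^{1/2}$.

We have $\mathbb E\sum_io_i^4\le C/n$. Also $J_n=o_p(n)$, because the measure of a neighborhood of $\mathcal Z$ tends to zero with its radius. Thus the insertion changes nothing, with probability tending to one.

**(ii) Small excursions.** Since
$$\varepsilon_t=\int_0^\infty n\,\mathrm e^{-nx}\big(p_t-p_{(t-x)\vee u}\big)\,dx,$$
the inequalities of Jensen and Doob give $\mathbb E\varepsilon_t^2\le C/n$. Hence $\Gamma_n=n\int_0^1\varepsilon_t^2\,dt$ has bounded expectation.

Let $h$ be the largest height of a small excursion. By (A.1), both $h$ and $\sum_{\rm small}h_e^2$ tend to zero almost surely as $\eta\to0$. We may therefore work on the event that $h\le1/4$ and the last excursion is large. All small excursions then have type 0.

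We compare $N_e$ with a Poisson variable by the Charlier–Parseval method; see Zacharovas and Hwang (2010). Write
$$\prod_j(1+r_jz)\mathrm e^{-r_jz}=1+\sum_{k\ge2}c_kz^k.$$
Since $|(1+z)\mathrm e^{-z}|\le\mathrm e^{|z|^2/2}$ and $\sum_jr_j^2=\mu_e'$, Cauchy's estimate gives $c_k^2\le(\mathrm e\mu_e'/k)^k$. The density of $N_e$ with respect to $\mathrm{Poi}(\mu_e)$ is bounded, because $\mathbb P(N_e=k)\le\mu_e^k/k!$. Expanding this density in Charlier polynomials gives
$$\chi^2\big(N_e,\mathrm{Poi}(\mu_e)\big)=\sum_{k\ge2}\frac{k!\,c_k^2}{\mu_e^k}\le\mathrm e\sum_{k\ge2}\sqrt k\,(2h_e)^k\le Ch_e^2.$$
Next, $\mu_e-na_e=n\int_ep_t\varepsilon_t\,dt$ and $a_e\ge\frac34\int_ep_t\,dt$. By the Cauchy–Schwarz inequality,
$$\mathsf H^2\big(\mathrm{Poi}(\mu_e),\mathrm{Poi}(na_e)\big)\le\frac{(\mu_e-na_e)^2}{na_e}\le\frac43\,h\,n\int_e\varepsilon_t^2\,dt.$$
The conditional laws of $(N_e)_{\rm small}$ and $(N_e^*)_{\rm small}$ are thus at squared Hellinger distance at most $C\sum_{\rm small}h_e^2+Ch\Gamma_n$. Replacing one by the other causes an error that tends to zero with $\eta$, uniformly in $n$ and $f$.

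After this replacement, we integrate out the small counts. This turns $f$ into a function $\bar f$ of $R$ and the large counts, with $|\bar f|\le1$.

**(iii) Large excursions.** Since $\dot\pi=n\varepsilon$,
$$0\le\mu_e-na_e=n\int_e\varepsilon_t^2\,dt+\int_e\pi_t\dot\pi_t\,dt\le\Gamma_n+\tfrac12.$$
By Lemma A.2 and dominated convergence, the conditional variance of $N_e$ divided by $n$ tends to $v_e=\int_ew(\xi_t)(1-2w(\xi_t))\,dt>0$.

A sum of independent Bernoulli variables with variance $s^2$ is within $C/s$, in total variation, of the discretization of the normal law with the same mean and variance (Chen, Goldstein and Shao, 2011, Theorem 7.1). By taking limits, this also holds for countable sums and for Poisson variables. Up to $o(1)$, we may therefore replace
$$N_e\ \text{ by }\ \lfloor na_e+\sqrt{nv_e}\,\gamma_e\rfloor,\qquad N_e^*\ \text{ by }\ \lfloor na_e+\sqrt{na_e}\,\gamma_e\rfloor,$$
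where the $\gamma_e$ are independent standard normal variables. It remains to prove that, for any vector $\mathbf v$ of positive functionals of $X$,
$$\sup_{|\bar f|\le1}\Big|\mathbb E\big[\Xi\bar f(R,\lfloor n\mathbf a+\sqrt{n\mathbf v}\,\gamma\rfloor)\big]-\mathbb E\big[\Xi\bar f(R,\lfloor n\mathbf a\rfloor)\big]\Big|\to0, \tag{A.2}$$
with all operations taken coordinatewise.

Rounding the coordinates of $\mathbf v$ to powers of $1+\epsilon$ costs at most $Cr\epsilon$, uniformly in $n$. So we may assume that $\mathbf v$ takes countably many values. Restrict to the event that $r$ and $\mathbf v$ take given values. By Lemma A.1, the signed measure $\mathbb E[\Xi;(R,\mathbf a)\in\cdot\,]$ then has an integrable density $q$. The contribution of this event to (A.2) is at most
$$\mathbb E\big\|q(\cdot,\cdot-\sqrt{\mathbf v/n}\,\gamma)-q\big\|_{L^1}.$$
This tends to zero by continuity of translations in $L^1$. Summing over the events by dominated convergence proves (A.2). Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

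## B Proof of Theorem 3.1

By rescaling we may take $\delta=\lambda=1$. We show that the laws of $\mathcal A$ under $\sigma$ and $\sigma'$ are equivalent.

We use the following fact (Liese, 1975; Takahashi, 1990). The laws of Poisson processes with $\sigma$-finite intensities $\nu$ and $\nu'$ have Hellinger affinity $\exp(-\mathsf H^2(\nu,\nu')/2)$. They are equivalent if and only if $\nu\sim\nu'$ and $\mathsf H(\nu,\nu')<\infty$.

The excursions of $\sigma W$ from $\mathbb Z$, indexed by local time on $\mathbb Z$, form a Poisson process. Its characteristic measure $\mathbf n_\sigma$ is the Itô measure, with excursions stopped on reaching $\pm1$; see Revuz and Yor (1999, Chapter XII). The normalization of local time is free. We take $\mathbf n_\sigma$ to be $\sigma^{2/3}$ times the image of $\mathbf n_1$ under speeding up time by $\sigma^2$. Let $\zeta$ denote the duration of an excursion, and let $\nu_\sigma$ be the image of $\mathbf n_\sigma$ under the mark $(s,\beta,a)$.

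**Lemma B.1.** *For all $\sigma,\sigma'>0$, we have $\mathsf H(\nu_\sigma,\nu_{\sigma'})<\infty$.*

*Proof.* Let $\nu_*$ be the image of the unstopped Itô measure of $W$ under $(s,0,\int|W_t|\,dt)$. By Brownian scaling, its density is proportional to $a^{-4/3}$ for each sign. It is therefore unchanged if we divide areas by $\sigma^2$ and multiply the measure by $\sigma^{2/3}$. This operation takes $\nu_1$ to $\nu_\sigma$, so it suffices to show that $\mathsf H(\nu_1,\nu_*)<\infty$.

Define an odd function on $[-\frac12,\frac12]$ by
$$g(x)=\Big(\frac32\int_0^x\sqrt{w(y)}\,dy\Big)^{2/3},\qquad x\ge0.$$
It is smooth on $[0,\frac12]$, with $g'>0$, $g'(0)=1$ and $|g|\,g'^2=w$.

Run $g(W)$ in the clock $\int g'(W_t)^2dt$ until $|W|=1/2$. The result is a Brownian motion with bounded drift, stopped at $\pm g(1/2)$. It has the same local time at zero as $W$. The unweighted area of each of its excursions equals the $w$-area of the corresponding excursion of $W$. By Girsanov's theorem, its law is equivalent to that of a Brownian motion stopped at $\pm g(1/2)$.

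Under each of these two laws, the marks before the exit form a Poisson process stopped at an independent exponential local time. The two characteristic measures are the part of $\nu_1$ coming from heights below $1/2$ and the part of $\nu_*$ coming from heights below $g(1/2)$. If their Hellinger distance were infinite, the two laws would be mutually singular. So it is finite. The omitted parts of $\nu_1$ and $\nu_*$ have finite mass, and the claim follows. ∎

**Lemma B.2.** *Fix $r>0$ and a sign. Each of the following has a distribution equivalent to Lebesgue measure on $(0,r/4)$:*

*(a) the area accumulated up to time $r$, under $\mathbf n_\sigma$ restricted to that sign and to $\{\zeta>r\}$;*

*(b) the total area, under $\mathbf n_\sigma$ restricted to that sign, to $\{\zeta<r\}$ and to either type.*

*Proof.* We first prove the same assertion for a Brownian bridge $b$ of length $r$ between two points of $(0,1)$, conditioned to stay in $(0,1)$.

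For any smooth $\varphi\ne0$ vanishing at both ends, the unconditioned bridge can be written as $b=b^\perp+\gamma\varphi$, with $\gamma$ Gaussian and independent of $b^\perp$. The area $\int b(1-b)$ is a nonconstant quadratic function of $\gamma$. This gives absolute continuity.

Given $a\in(0,r/4)$, choose smooth paths $f$ and $f_1$ in $(0,1)$, with the prescribed endpoints, whose areas are $a$ and more than $a$, respectively. Take $\varphi=f_1-f$. By concavity, for small $\epsilon$ the paths $f\pm\epsilon\varphi$ stay in $(0,1)$ and have areas on opposite sides of $a$. The same holds, with a uniform margin, for all paths in a uniform neighborhood of $f$. Hence, for a set of $b^\perp$ of positive probability, the area covers a fixed neighborhood of $a$ as $\gamma$ ranges over admissible values. The law of the area therefore dominates Lebesgue measure near $a$.

By the Markov property of $\mathbf n_\sigma$, on $\{\zeta>r'\}$ and given the path outside $(\epsilon,r')$, the inner piece is such a conditioned bridge. This proves absolute continuity in both cases. For (a), take $r'=r$; the law dominates Lebesgue measure on $(\epsilon/4,(r-\epsilon)/4)$. For (b), take $r'=r-\epsilon$ and restrict to $\{r-\epsilon<\zeta<r\}$, which has positive measure for either type. The law then dominates Lebesgue measure on $(\epsilon/2,(r-2\epsilon)/4)$. Let $\epsilon\to0$ and recall that $w\le1/4$. ∎

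*Proof of Theorem 3.1.* Let $\Pi_\ell$ be the process of marks before local time $\ell$, and let $\tau_\ell$ be the total duration of those excursions. By Lemma B.2(b), all the measures $\nu_\sigma$ are equivalent. By Lemma B.1, the laws of $\Pi_\ell$ under $\sigma$ and $\sigma'$ are then equivalent for each $\ell$.

Lemma B.2(b), applied to rational $r$, also shows that for almost every mark the conditional law of $\zeta$ has essential infimum $4a$. Given $\Pi_\ell$, the durations are independent and have a finite sum. Hence the conditional essential infimum of $\tau_\ell$ is $4\sum_{\Pi_\ell}a_e$.

Let $L$ be the local time at time 1, and let $\mathsf m=(s,\beta,a)$ be the mark of the unfinished excursion. For measurable $F\ge0$, the compensation formula gives
$$\mathbb E_\sigma F(L,\Pi_L,\mathsf m)=\int_0^\infty\mathbb E_\sigma\Big[\mathbf 1_{\{\tau_\ell<1\}}\int F(\ell,\Pi_\ell,\mathsf m)\,\kappa_{1-\tau_\ell}(d\mathsf m)\Big]d\ell.$$
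Here $\kappa_r$ is the distribution of the mark of an excursion interrupted at time $r$, under $\mathbf n_\sigma$ restricted to $\{\zeta>r\}$. The closing trade gives each type positive probability. So, by Lemma B.2(a), $\kappa_r$ is equivalent to Lebesgue measure on $0<a<r/4$ for each sign and type.

Furthermore, $\mathbb P_\sigma(\tau_\ell<1-4a\mid\Pi_\ell)$ is positive exactly when $a+\sum_{\Pi_\ell}a_e<1/4$. The law of $(L,\Pi_L,\mathsf m)$ is therefore equivalent to
$$\mathbf 1\Big\{a+\sum_{\Pi_\ell}a_e<\tfrac14\Big\}\;d\ell\;\mathbb P_\sigma(d\Pi_\ell)\;da$$
for each sign and type. The null sets of this measure do not depend on $\sigma$. Since $\mathcal A$ is a fixed function of $(L,\Pi_L,\mathsf m)$, its laws are equivalent.

Finally, suppose that $P^n_\sigma(B_n)\to0$. By Proposition 3.1, $\mathbb P(Z^{n*}\in B_n\mid\mathcal A)\to0$ in probability under $\sigma$. This function of $\mathcal A$ does not depend on $\sigma$, so the convergence also holds under $\sigma'$. A second application of Proposition 3.1 gives $P^n_{\sigma'}(B_n)\to0$. ∎

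## C Proof of Proposition 4.1

Call a jump of $G$ a *crossing*. Let $K$ be the number of crossings in $[0,1]$, and let $\widehat K=\widehat{\mathrm{IV}}_n/\delta^2$.

**(i) The error of $K$.** Applying Itô's formula between crossings gives
$$K+D_1^2=[\xi]_1+2\int_0^1D\,d\xi,\qquad K+D_1^4=6\int_0^1D^2\,d[\xi]+4\int_0^1D^3\,d\xi.$$
Hence
$$\mathbb E\Big(2\int_0^1D\,d\xi\Big)^2=\tfrac23\,\mathbb E(K+D_1^4)\le\tfrac23\,\mathbb E(K+D_1^2)=\tfrac23\,\mathbb E[\xi]_1.$$
Therefore $\|K-[\xi]_1\|_2\le(\frac23\mathbb E[\xi]_1)^{1/2}+1$. It remains to show that $\|\widehat K-K\|_2\le1+o(1)$ uniformly.

**(ii) Pathwise comparison.** Repeated prices do not move $\widehat G$, so we may run the recursion over all trades. The interval onto which we project at trade $i$ contains $G_{t_i}$. Thus
$$|\widehat G_i-\widehat G_{i-1}|+|G_{t_i}-\widehat G_i|=|G_{t_i}-\widehat G_{i-1}|\le|G_{t_i}-G_{t_{i-1}}|+|G_{t_{i-1}}-\widehat G_{i-1}|.$$
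Summing over $i$ gives $\widehat K\le K$.

Call a crossing from $k-s$ to $k$ *confirmed* if a trade at $k+s$ occurs before the next crossing. If $\widehat G=k-s$ at the time of the crossing, then $\widehat G$ moves to $k$ at that trade and stays there until the next crossing. By induction, $\widehat K\ge K-1$ if all crossings but the last are confirmed.

**(iii) Confirmation.** Write $\xi_t=B_{[\xi]_t}$, where $B$ is a Brownian motion and the clock has speed at most $c=\bar\sigma^2/\delta^2$. Let $\bar K\ge K$ be the number of crossings of $B$ up to time $c$. Its law is the same throughout $\Theta$ and has finite moments of all orders.

Brownian motion immediately passes beyond any level that it hits. Given $\epsilon>0$, we can therefore choose $\eta>0$, depending only on $\epsilon$ and $c$, such that the following holds with probability at least $1-\epsilon$. We have $\bar K\le1/\eta$, and each of these crossings is followed, before the next one, by an interval of length $\eta$ on which $B$ is at least $\eta$ beyond the new level.

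For each of the first $K-1$ crossings, the corresponding calendar interval lies in $[0,1]$ and has length at least $\eta/c$. The number $l$ of trades in it tends to infinity in probability, uniformly over $\Theta$. Such a trade confirms an upward crossing if $V_i\ge1-\eta$, and a downward crossing if $V_i<\eta$. Given $X$ and the trade times, Chebyshev's inequality bounds the probability that none does so by
$$\frac{1+2\sum_{j<l}\alpha_j}{l\eta^2}.$$
This tends to zero as $l\to\infty$. Hence $\mathbb P(\widehat K<K-1)\to0$ uniformly. Since $0\le K-\widehat K\le\bar K$, the result follows. ∎

## D Proof of Theorem 4.1

The upper bound follows from Proposition 4.1. For the lower bound, let the $V_i$ be independent. We construct models whose area records are all the same function of an auxiliary process.

**(i) The models.** Choose $J=[y_0,y_1]\subset(\underline\sigma^2,\bar\sigma^2)$ with $\underline\lambda/\bar\lambda\le y_0/y_1<1$, and choose $M>0$. The parameters are $y\in J$ and $u\in[-M,M]$, and we put $\theta=\delta u$. Constants in $O(\cdot)$ may depend on $J$ and $M$.

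Let $\omega$ solve
$$d\omega_s=\theta D_s\,ds+dB_s,\qquad\omega_0=0,$$
where, in this section, $G$ and $D=\omega-G$ refer to $\omega$. Its law is obtained from Wiener measure by Girsanov's theorem. On $[-1,1]$, define
$$g(x)=\frac{\int_0^x\mathrm e^{-\theta z^2}dz}{\int_0^1\mathrm e^{-\theta z^2}dz},\qquad \rho(x)=\frac{w(g(x))}{w(x)}.$$
The function $g$ fixes $0$ and $\pm1$, and it solves $\frac12g''+\theta xg'=0$. Hence $G+g(D)$ is a continuous martingale with differential $g'(D)\,dB$. The function $\rho$ is even and extends to a smooth positive function on $[0,1]$. Uniformly in $x$,
$$\rho(x)=1+O(\delta),\qquad g'(x)^2=1+2\theta\big(\tfrac13-x^2\big)+O(\delta^2). \tag{D.1}$$

Define calendar time, the efficient price and the trading intensity by
$$t=\frac{\delta^2}{y}\int_0^s\frac{ds'}{\rho(D_{s'})},\qquad X_t=\delta\big(G_s+g(D_s)\big),\qquad\lambda=\frac{\bar\lambda y}{y_1}.$$
Then $\sigma_t^2=y\,g'(D_s)^2\rho(D_s)=y+O(\delta)$. For small $\delta$, these models belong to $\Theta$ and satisfy the hypothesis of Proposition 3.1.

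Let $S$ be the value of $s$ at $t=1$. By the choice of $\rho$ and $\lambda$,
$$\lambda\,w(X_t/\delta)\,dt=\frac{\bar\lambda\delta^2}{y_1}\,w(\omega_s)\,ds,\qquad \mathrm{IV}=\delta^2\int_0^Sg'(D_s)^2\,ds. \tag{D.2}$$
The type $\beta$ of the last excursion is conditionally Bernoulli with parameter $|g(D_S)|$. By (D.2), $\mathcal A$ is a function of
$$\mathcal O=\big(S,(\omega_s)_{s\le S},\beta\big)$$
that does not depend on $(u,y)$.

**(ii) Reduction to $\mathcal O$.** Let $y$ be uniform on $J$. Independently, let $u$ have density $M^{-1}\cos^2(\pi u/(2M))$, whose Fisher information is $\pi^2/M^2$.

We may assume that estimators take values in $[0,\bar\sigma^2]$. Expand the squared error, apply Proposition 3.1 with $\Xi=1$ and $\Xi=\mathrm{IV}$, and integrate over the prior by dominated convergence. For fixed $\delta$, the Bayes risks of $f(Z^n)$ and $f(Z^{n*})$ then differ by $o(1)$, uniformly in $f$. The latter is a randomized estimator based on $\mathcal O$. Hence $\liminf_n\mathcal R_n(\delta)/\delta^2$ is at least the Bayes risk for estimating
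$$\Lambda=\frac{\mathrm{IV}-\delta^2S}{\delta}=2u\,\delta^2\int_0^S\big(\tfrac13-D_s^2\big)ds+O(\delta) \tag{D.3}$$
from $\mathcal O$. The variable $\Lambda$ is bounded uniformly in $\delta$, so we may take its estimators to be bounded in the same way.

**(iii) The horizon and the closing trade.** Given $(u,\omega)$, the variable $z=\delta^2S$ has density $(1+O(\delta))/|J|$ on an interval whose endpoints are within $O(\delta)$ of those of $J$. Also $|g(D_S)|=|D_S|+O(\delta)$.

We may therefore pass to the law under which $z$ is uniform on $J$ and independent of $(u,\omega)$, and $\beta$ is conditionally Bernoulli with parameter $|D_S|$. This changes the joint law by $O(\delta)$ in total variation. Since the loss is bounded, it changes the risk by $O(\delta)$. Under the new law, $\beta$ carries no further information about $u$.

**(iv) The van Trees bound.** Condition on $z$. The polynomial $x^4-x^2$ vanishes at $0$ and $\pm1$, so Itô's formula gives
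$$D_S^4-D_S^2=\int_0^S(6D_s^2-1)\,ds+\int_0^S(4D_s^3-2D_s)(\theta D_s\,ds+dB_s).$$
It follows that $\delta^2\int_0^SD_s^2\,ds=z/6+O(\delta)$ in $L^2$. By (D.3), $\Lambda=uz/3+O(\delta)$ in $L^2$.

The likelihood of $u$ is
$$\exp\Big(\delta u\int_0^SD\,d\omega-\tfrac12\delta^2u^2\int_0^SD^2ds\Big).$$
Its Fisher information is $\delta^2\,\mathbb E\int_0^SD_s^2\,ds=z/6+O(\delta)$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $u$ is at least the reciprocal of the sum of the mean Fisher information and the information of the prior. Consequently,
$$\liminf_{\delta\to0}\liminf_{n\to\infty}\frac{\mathcal R_n(\delta)}{\delta^2}\ge\inf_{z\in J}\frac{z^2/9}{z/6+\pi^2/M^2}=\frac{y_0^2/9}{y_0/6+\pi^2/M^2}.$$
Let $M\to\infty$ and then $y_0\uparrow\bar\sigma^2$. The right-hand side tends to $\frac23\bar\sigma^2$. ∎

## E Proof of Theorem 5.1

Freeze $\xi$ after time 1 and let the Poisson trades continue. The first trade after time 1 then plays the role of the closing trade, and blocks are defined for all $b\ge0$.

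Let $\tau_b$ be the time of the $bk_n$-th price change, with $\tau_0=0$. It is a stopping time of the filtration enlarged by the past trades and their rounding variables, in which $\xi$ remains a martingale. Let $\mathcal G_b$ be the $\sigma$-field at $\tau_b$. Put $x_b=\xi_{\tau_b}$ and $\epsilon=n^{-1/4}$, so that $k_n\asymp\epsilon^{-2}$.

**Lemma E.1.** *Uniformly in $b$,*
$$\|\hat x_b-x_b-\mu\|_4+\|x_{b+1}-x_b\|_4\le C\epsilon,\qquad \big\|[\xi]_{\tau_{b+1}}-[\xi]_{\tau_b}\big\|_2\le C\epsilon^2,$$
*and $|\mathbb E(\hat x_b\mid\mathcal G_b)-x_b-\mu|\le C\epsilon^2$.*

*Proof.* We condition on $\mathcal G_b$, and $O(\cdot)$ refers to the conditional $L^q$ norm for every finite $q$. Write $k=k_n$, $x=x_b$ and $T=T^b$. Number the trades of the block $l=0,\dots,N$, including repetitions. Denote their prices by $y_l$ and the efficient prices by $\xi_l$.

The density of $V_0$ is at most 1, so the $p_j$ are Lipschitz. By continuity and periodicity, $\inf_x\kappa(x)>0$. Each trade therefore changes the price with conditional probability bounded away from zero, which gives $N=O(k)$. By the Burkholder–Rosenthal inequalities,
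$$\tau_{b+1}-\tau_b=O(\epsilon^2),\qquad\max_{l\le N}|\xi_l-x|=O(\epsilon),\qquad\sum_{l=1}^N|\xi_l-\xi_{l-1}|=O(1).$$
This proves the bounds that concern $\xi$ alone.

Let $\psi$ be a bounded matrix with zero diagonal. Put $\psi_1(i,z)=\sum_j\psi_{ij}p_j(z)$ and $\psi_2(z)=\psi\cdot F(z)$, where the dot is the entrywise inner product. Both
$$\psi_{y_{l-1}y_l}-\psi_1(y_{l-1},\xi_l)\qquad\text{and}\qquad\psi_1(y_l,\xi_l)-\psi_2(\xi_l)$$
are bounded martingale differences, and $\psi_1$ is Lipschitz in $z$. Hence
$$\psi\cdot T=\sum_{l=1}^N\psi_2(\xi_l)+M_N+O(1), \tag{E.1}$$
where $M_N$ is centered and $O(k\epsilon)$.

Let $N_0=k/\sum_{i,j}F_{ij}(x)$, which is of order $k$. Taking all off-diagonal entries of $\psi$ equal to one in (E.1), and then a single entry equal to one, gives
$$N=N_0+O(k\epsilon),\qquad T_{ij}/N_0=F_{ij}(x)+O(\epsilon).$$

Regard $\Phi$ as a function of the off-diagonal entries whose indices are within $\sup|V_0|+2$ of $x$. It is homogeneous of degree zero. Its first two derivatives are uniformly bounded on a ball of fixed radius around $F(x)$. Outside an event whose probability is smaller than any power of $\epsilon$, the matrix $T/N_0$ is supported on these entries and lies in this ball. The exceptional event is negligible, because $\hat x_b$ always lies in the range of the prices of the block.

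Now take $\psi=\nabla\Phi(F(x))$, extended by zero. By homogeneity, $\psi\cdot F(x)=0$. Taylor's formula and (5) give
$$\hat x_b=x+\mu+\psi\cdot T/N_0+O(\epsilon^2),\qquad|\psi_2(z)-(z-x)|\le C(z-x)^2.$$
Substituting the second relation in (E.1) and summing by parts, we obtain
$$\psi\cdot T=\sum_{l=1}^N(N_0+1-l)(\xi_l-\xi_{l-1})+M_N+(N-N_0)(\xi_N-x)+O(1).$$
The first two terms are centered stopped martingales of size $O(k\epsilon)$. The third is $O(k\epsilon^2)=O(1)$. Dividing by $N_0$ proves the lemma. ∎

*Proof of Theorem 5.1.* Write $\hat x_b=x_b+\mu+e_b+r_b$, where $e_b=\hat x_b-\mathbb E(\hat x_b\mid\mathcal G_b)$ and $|r_b|\le C\epsilon^2$. Since $B\le m/k_n=O_p(\epsilon^{-2})$, it suffices to bound all sums uniformly over ranges $b\le C\epsilon^{-2}$.

The $r_b$ contribute $O_p(\epsilon^{-2}\epsilon^3)=O_p(\epsilon)$ to (6), so we may omit them. Then $\Delta_b=d_b+e_{b+1}$, where $d_b=x_{b+1}-x_b-e_b$. The pairs $(d_b,e_b)$ are martingale differences with $L^4$ norm $O(\epsilon)$.

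Expand (6). Apart from a bounded number of boundary terms, the products with equal indices add up to
$$\sum_b(d_b^2+2d_be_b+e_b^2)=\sum_b(x_{b+1}-x_b)^2.$$
The products with unequal indices are martingale differences with $L^2$ norm $O(\epsilon^2)$. So are the variables
$$(x_{b+1}-x_b)^2-\big([\xi]_{\tau_{b+1}}-[\xi]_{\tau_b}\big).$$
By Doob's inequality, their sums are $O_p(\epsilon)$.

Each boundary term, including the quadratic variation in the final blocks, is bounded by a maximum of $C\epsilon^{-2}$ variables with $L^2$ norm $O(\epsilon^2)$. Such a maximum is $O_p(\epsilon)$. Since $[\xi]_{\tau_{B+1}}=[\xi]_1=\mathrm{IV}/\delta^2$, the theorem follows. ∎

The last argument also proves the claim in Remark 2.1. With independent one-tick noise, use blocks of $k_n$ *trades*, and let $\hat x_b$ be the average price, in ticks, of the $k_n$ trades following the start of block $b$. Then $\mathbb E(\hat x_b\mid\mathcal G_b)=x_b$, and the moment bounds of Lemma E.1 hold. Hence (6), computed in transaction time, has error $O_p(n^{-1/4})$.
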